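# A Sharp Threshold for One-Shot Federated Classification in Hyperbolic Spaces under Label Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that annotate their data independently need not agree on the names of the classes. We determine how much separation is needed to undo such label switching when the data lie in a common hyperbolic space of curvature $-1$ and every client holds points from each of $J$ classes. Separation is measured by the *gap*, the least distance between the convex hulls of two global classes. First, we prove that exact classification can be guaranteed if and only if the promised gap is at least
$$\Delta_J=\operatorname{arcosh}\bigl(3+4\cos(\pi/J)\bigr)<2.64 .$$
From this threshold on, a single round with one point per class from each client suffices, and the server is efficient. Below it, unlimited communication does not suffice. Second, for every positive gap, one round yields a list of classifiers that contains an exact one. The number of transmitted points per client and the length of the list do not depend on the number of clients or on the size or radius of the data. Third, for bounded data and a slightly larger gap, the protocol can be quantized. With enough points per class, it can also be made differentially private and tolerant of outliers, at the cost of a bounded number of errors. Fourth, a complete CAT(0) space has a finite threshold for identifying the labels if and only if it is Gromov hyperbolic.

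## 1 Introduction

Hierarchical data, such as single-cell expression profiles, are often embedded in hyperbolic spaces, and they are often held by institutions that cannot pool them. Prakash et al. (2024) introduced federated classification for this setting. In their scheme, each client sends the quantized convex hulls of its classes in one round. Local labels may be *switched*, so the server must decide which hulls belong together before it trains a classifier.

That work leaves three issues open. The hulls are grouped by a balanced graph cut, for which no guarantee is given. The number of revealed points is bounded only for uniformly distributed data. Finally, the revealed points are extreme points, which may identify outliers.

Behind these issues is a more basic question: when do the local data determine the global classes at all? In Euclidean space, no gap is large enough. Give one diagonal pair of corners of a large square to one client, and the other pair to a second client. The classes may then be "left and right" or "top and bottom."

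We show that negative curvature removes this ambiguity, however different the clients are. Throughout, the clients share an embedding and each holds all $J$ classes, as in Prakash et al. (2024). Our contributions are the following.

- **A sharp threshold (Theorem 5.3).** If the gap is at least $\Delta_J$, one point per class and client lets the server recover all labels. The server also finds hyperplanes that correctly classify every data point, including those it never sees. For any smaller gap, no protocol can guarantee this. The threshold does not depend on the dimension $n\ge2$, the number of clients, or the diameters of the classes.
- **List decoding at every positive gap (Theorem 5.4).** For a gap of at least $\Delta\in(0,1]$, one round narrows the answer to $(2/\Delta)^{O_J(n)}$ classifiers. In the Euclidean plane, the list must grow with the number of clients.
- **Quantization and privacy (Theorem 5.5).** For bounded data with gap at least $\Delta_J+2\epsilon$, the message length does not depend on the sample size. If the local classes are large enough, the messages can be differentially private and the labels are still recovered with high probability.
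- **The role of curvature (Theorem 5.6).** Among complete CAT(0) spaces, a finite threshold exists exactly for the Gromov hyperbolic ones.

## 2 Related Works

**Learning in Hyperbolic Spaces.** Cho et al. (2019) and Weber et al. (2020) studied centralized large-margin classifiers. Chien et al. (2021) chose a reference point between the two class hulls, and Prakash et al. (2024) federated that method. Our gap is a distance between hulls, so it is a stronger requirement than a margin for individual points. Park and Vigneron (2025) constructed hyperbolic coresets whose size does not depend on the radius, for farthest-point queries.

**Label Alignment.** Guarantees for one-shot federated clustering (Dennis et al., 2021) and for feature matching (Collier and Dalalyan, 2016) require a separation that is large compared with the spread within a class or the noise. Our classes may be arbitrarily large compared with the gap. For aligned labels and no gap, Kane et al. (2019) showed that learning half-planes to error $\epsilon$ in $r$ rounds requires about $\epsilon^{-1/r}$ transmitted examples, up to logarithmic factors.

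**Geometric and Algorithmic Tools.** Our key lemma says that certain polygonal paths cannot close up. Qualitatively, it is a local-to-global principle of the kind familiar in hyperbolic geometry (Bridson and Haefliger, 1999). For $J=2$, the constant is the classical width of the regular ideal quadrilateral. We do not know of an earlier sharp statement for general $J$. The proof ends with the standard comparison argument for chain sequences (Wall, 1948). Our decoder is an instance of arc consistency (Mackworth, 1977; Mohr and Henderson, 1986). Our private protocol uses the exponential mechanism (McSherry and Talwar, 2007) and borrows the idea of privately selecting a point of large Tukey depth from Beimel et al. (2019).

## 3 Classification in Hyperbolic Spaces

Let $\mathbb H^n$, $n\ge2$, be the hyperbolic space of curvature $-1$, with distance $d$ and origin $o$. For curvature $-k$, all lengths below are divided by $\sqrt k$. We write $[x,y]$ for a geodesic segment, $\operatorname{conv}$ for the geodesic convex hull, $B(x,\rho)$ for a closed ball, and $|\cdot|$ for the Euclidean norm.

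In the hyperboloid model, $\cosh d(x,y)=-\langle x,y\rangle$, where $\langle\cdot,\cdot\rangle$ is the Lorentz form. In the Poincaré ball,
$$\cosh d(x,y)-1=\frac{2|x-y|^2}{(1-|x|^2)(1-|y|^2)}.\tag{1}$$
The *Klein chart at $q$* sends $x$ to $\tanh d(q,x)$ times the unit direction from $q$ to $x$. In this chart, hyperplanes are affine and convexity is Euclidean convexity. Finding the point of a convex hull nearest to $q$ is therefore a convex quadratic program.

We use two standard facts.

**(F1)** Let $K$ be closed and convex, and let $a$ be its nearest point to $b\notin K$. Then $K$ lies in the closed half-space that is orthogonal to $[a,b]$ at $a$ and does not contain $b$. Closed neighborhoods of $K$ are convex.

**(F2)** Consider a closed half-space at distance $h>0$ from $a$. In the Klein chart at $a$, its closure is the convex hull of a spherical cap of angular radius
$$\phi(h)=\arccos\tanh h=\arcsin(1/\cosh h).$$
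Each point of the half-space is seen from $a$ in a direction interior to this cap.

## 4 Federated Classification with Switched Labels: Problem Formulations and Solutions

There are $L\ge2$ clients and $J\ge2$ classes.

**Definition 1 (Instances and their gap).** An instance consists of finite nonempty sets $X_{ij}\subset\mathbb H^n$, for $i\in[L]$ and $j\in[J]$. Client $i$ sees its *local classes* $X_{i1},\dots,X_{iJ}$ in an unknown order. The gap of the instance is
$$\min_{j\ne k}\ d\Bigl(\operatorname{conv}\bigcup_iX_{ij},\ \operatorname{conv}\bigcup_iX_{ik}\Bigr).$$
An *alignment* divides the local classes into $J$ groups, each with one class from every client. A classifier is *exact* if, after one global renaming of the labels, it equals $j$ on every $X_{ij}$.

The protocol has three steps.

**1. Anchors at the Client Level.** Each client sends one point for each local class.

**Definition 2 (Anchors and shadows).** The anchor of $X$ is the point of $\operatorname{conv}X$ nearest to $o$. The shadow $G(t)$ of a point $t\ne o$ is the closed half-space that is orthogonal to $[o,t]$ at $t$ and does not contain $o$. We set $G(o)=\mathbb H^n$.

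By (F1), a set lies in the shadow of its anchor. In a rooted tree, the anchor would be the lowest common ancestor. The server needs to know which anchors were sent together, but not who sent them.

**2. Label Decoding.** The server compares each client with client 1, using a cross-ratio test.

**Definition 3 (Compatible pairs).** Two pairs $x_1x_2$ and $x_3x_4$ of points in the Poincaré ball are compatible if
$$|x_1-x_3||x_2-x_4|+|x_1-x_4||x_2-x_3|>\cosh\Delta_J\cdot|x_1-x_2||x_3-x_4|.\tag{2}$$

Since $\cosh\Delta_J>1$, compatible pairs have no point in common.

> **Algorithm 1: Cross-Ratio Pruning**
> 1. Form the complete bipartite graph between the $J$ points sent by client 1 and the $J$ points sent by client $i$.
> 2. Delete an edge $e$ if some vertex that is not an endpoint of $e$ has no remaining edge compatible with $e$.
> 3. Repeat step 2 as long as possible, and return the remaining edges.

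**3. Classification at the Server.** The server builds one hyperplane for each pair of classes.

> **Algorithm 2: Anchor Hyperplane**
> 1. Let $T$ and $T'$ be the received points of the two classes. Let $b$ be a point of $T\cup T'$ nearest to $o$, and name the sets so that $b\in T'$.
> 2. Find the point $a$ of $\operatorname{conv}T$ nearest to $b$.
> 3. Return the hyperplane orthogonal to $[a,b]$ at distance $\ln(2\sqrt2)$ from $a$. The side containing $a$ belongs to $T$, and the other side to $T'$.

A point receives label $j$ if it lies strictly on the side of class $j$ for all $J-1$ hyperplanes involving $j$. Other points are labeled arbitrarily.

## 5 Detailed Explanations and Main Results

### 5.1 Guarantees for the Server

The first two results allow the transmitted points to lie anywhere in their classes. This freedom will be used for quantization and privacy.

**Theorem 5.1.** *Let $C_1,\dots,C_J\subset\mathbb H^n$ be closed convex sets at pairwise distance at least $\Delta_J$. Suppose client $i$ sends points $t_{ij}\in C_j$, $j\in[J]$, in an arbitrary order. Then Algorithm 1 returns exactly the edges $t_{1j}t_{ij}$, $j\in[J]$. It can be run with $O(nJ^2+J^4)$ arithmetic operations.*

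**Theorem 5.2.** *Under the same assumptions, and up to a global renaming of the labels, the server assigns label $j$ to every point of $C_j\cap\bigcup_iG(t_{ij})$.*

The proofs are in Appendices A and B.

### 5.2 The Sharp Threshold

**Theorem 5.3.** *Let $n,L,J\ge2$.*

*(a) On every instance with gap at least $\Delta_J$, the protocol of Section 4 returns an exact classifier.*

*(b) For every $\Delta<\Delta_J$, there are two instances with gap greater than $\Delta$ that look the same to every client and have no exact classifier in common. Hence every protocol, even a randomized one with unlimited communication, fails on one of them with probability at least $1/2$.*

Part (a) follows from Theorems 5.1 and 5.2 with $C_j=\operatorname{conv}\bigcup_iX_{ij}$, since $X_{ij}\subset G(t_{ij})$. Part (b) is proved in Appendix C. The thresholds begin with $\Delta_2\approx1.763$ and $\Delta_3\approx2.292$, and increase to $\operatorname{arcosh}7\approx2.634$.

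**Remark (Test error).** Let the $C_j$ be as in Theorem 5.1. Suppose each $X_{ij}$ consists of $N$ independent draws from an arbitrary distribution $P_{ij}$ on $C_j$. Then a fresh draw from $P_{ij}$ is misclassified with probability at most $(n+1)/(N+1)$. Indeed, by Carathéodory's theorem, the anchor of all $N+1$ draws lies in the hull of at most $n+1$ of them. Each of the other draws lies in the shadow of the anchor computed without it. The bound follows from exchangeability and Theorem 5.2.

### 5.3 List Decoding below the Threshold

There are $(J!)^{L-1}$ alignments. Even a small gap rules out all but a bounded number of them.

**Theorem 5.4.** *For every $0<\Delta\le1$, there is a one-round protocol with the following properties on instances in $\mathbb H^n$ with gap at least $\Delta$. Each client sends at most $J^2(2/\Delta)^{O(n)}$ points. The server outputs at most $(2/\Delta)^{O_J(n)}$ classifiers, one of which is exact.*

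*In the Euclidean plane with $J=2$, such a list must have length at least $L$ in the worst case, for every promised gap.*

Here $O_J$ hides a constant that depends only on $J$. The proof is in Appendix D.

### 5.4 Quantization, Outliers and Privacy

A client's message is *$\alpha$-differentially private* if adding or removing one point of one local class changes the probability of any event by a factor of at most $e^\alpha$. This requires no trust in the server.

**Theorem 5.5.** *Let all data lie in $B(o,R)$, where $R\ge1$, and let $0<\epsilon\le1$. There is a public finite set $\Gamma\subset\mathbb H^n$ with $\ln|\Gamma|=O\bigl(n(R+\ln(2/\epsilon))\bigr)$ for which the following hold. In both parts, each client sends one point of $\Gamma$ per class, and the server is unchanged.*

*(a) There is a deterministic client rule that gives an exact classifier whenever the gap is at least $\Delta_J+2\epsilon$.*

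*(b) Let $\alpha>0$, let $\beta\in(0,1)$, and let $\kappa\ge0$ be an integer. Set*
$$k=\kappa+1+\Bigl\lceil\tfrac2\alpha\ln\tfrac{LJ|\Gamma|}{\beta}\Bigr\rceil .$$
*There is a client rule that is $\alpha$-differentially private on all inputs and has the following guarantee. Suppose $C_1,\dots,C_J$ are closed convex sets at pairwise distance at least $\Delta_J+2\epsilon$. Suppose each $X_{ij}$ has at least $(n+1)k$ points, at most $\kappa$ of which lie outside $C_j$. Then, with probability at least $1-\beta$, the server recovers the true alignment and misclassifies fewer than $(n+1)k$ points of each $X_{ij}$.*

The proof is in Appendix E. The private rule enumerates $\Gamma$, and we make no efficiency claim for it.

### 5.5 Which Geometries Resolve Label Switching?

Definition 1 makes sense in every CAT(0) space. We say that $\Delta>0$ *resolves $J$ classes* if every collection of local classes, for any number of clients, has at most one alignment with gap at least $\Delta$. A triangle is $\delta$-slim if each side lies within distance $\delta$ of the union of the other two. A space is Gromov hyperbolic if all its triangles are $\delta$-slim for some $\delta$.

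**Theorem 5.6.** *Consider a complete CAT(0) space.*

*(a) If its triangles are $\delta$-slim, then every $\Delta>12\delta$ resolves $J$ classes, for all $J$.*

*(b) If $\Delta$ resolves two classes, then its triangles are $\Delta$-slim.*

*(c) If the space is CAT($-1$), then $\Delta_J$ resolves $J$ classes.*

The proof is in Appendix F. In particular, a CAT(0) space that contains a flat plane, such as a product of two hyperbolic spaces, has no finite threshold.

## 6 Examples

**Embedded trees.** Embed a finite tree with geodesic edges of length at least $\ell$, so that adjacent edges meet at angles of at least $\vartheta$. Let $\nu=\ln\cot(\vartheta/4)$, so that $\phi(\nu)=\vartheta/2$. If $\ell>2\nu$, then the hulls of vertex-disjoint subtrees are at distance at least $\ell-2\nu$.

This follows from the cone argument of Sarkar (2012). For an edge $vw$, let $H(v,w)$ be the open half-space containing $w$ that is orthogonal to the edge at distance $\nu$ from $v$. For fixed $v$, these half-spaces are disjoint by (F2). Hence $H(w,x)\subset H(w,v)^c\subset H(v,w)$ for every neighbor $x\neq v$ of $w$. By induction, the two sides of the edge $vw$ lie in $H(w,v)^c$ and $H(v,w)^c$, which are at least $\ell-2\nu$ apart. For binary trees with $\vartheta=2\pi/3$, edges of length $3.74$ therefore suffice for every depth and every $J$.

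**Balanced cuts fail at every gap.** Place four points on a geodesic, with true classes $\{0,M\}$ and $\{M+\Delta,2M+\Delta\}$. One client holds $0$ and $M+\Delta$, and the other holds the remaining two points. With the inverse-distance weights of Prakash et al. (2024), the true cut has weight greater than $1/\Delta$. The cut that isolates the two middle points has weight less than $4/M$. The minimum balanced cut is therefore wrong when $M\ge4\Delta$.

**Missing classes.** Suppose one client holds two singleton classes at positions $0$ and $2M$ on a geodesic. Suppose another holds only one class, at position $M$. Both ways of labeling this class have gap $M$. Thus the assumption that every client holds every class cannot simply be dropped.

## 7 Conclusion

For clients that share a hyperbolic embedding and hold all classes, exact classification under label switching has a sharp threshold in the gap. At or above it, one point per class is enough. Below it, the entire data set may not be enough, although any positive gap leaves only a bounded list of answers. It remains open to find the optimal length of this list, and to treat clients whose embeddings differ by unknown isometries.

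## A Proof of Theorem 5.1

**Lemma A.1.** *If $d([x_1,x_2],[x_3,x_4])\ge\Delta_J$, then $x_1x_2$ and $x_3x_4$ are compatible.*

*Proof.* Work in the hyperboloid model and put $s_{ij}=\cosh d(x_i,x_j)-1$. The numbers $s_{13},s_{14},s_{23},s_{24}$ are positive. Choose $w_1,\dots,w_4>0$ with
$$w_1w_3s_{13}=w_2w_4s_{24},\qquad w_1w_4s_{14}=w_2w_3s_{23}.$$
This is possible because the equations only prescribe the product and the quotient of $w_1/w_2$ and $w_3/w_4$.

Let $P=w_1x_1+w_2x_2$ and $Q=w_3x_3+w_4x_4$. Put $W=(w_1+w_2)(w_3+w_4)$ and $g=2\sqrt{w_1w_2w_3w_4}$. Then
$$-\langle P,Q\rangle=W+g\bigl(\sqrt{s_{13}s_{24}}+\sqrt{s_{14}s_{23}}\bigr).$$
Also $-\langle P,P\rangle=(w_1+w_2)^2+2w_1w_2s_{12}$, and similarly for $Q$. By Cauchy–Schwarz,
$$\sqrt{\langle P,P\rangle\langle Q,Q\rangle}\ge W+g\sqrt{s_{12}s_{34}}.$$
After normalization, $P$ and $Q$ are points of the two segments. Hence
$$W+g\bigl(\sqrt{s_{13}s_{24}}+\sqrt{s_{14}s_{23}}\bigr)\ge\cosh\Delta_J\,\bigl(W+g\sqrt{s_{12}s_{34}}\bigr).$$
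Since $W>0$ and $\cosh\Delta_J>1$, we get $\sqrt{s_{13}s_{24}}+\sqrt{s_{14}s_{23}}>\cosh\Delta_J\sqrt{s_{12}s_{34}}$. Substituting (1) and clearing the common denominator gives (2). ∎

Call $x_0,\dots,x_m$, with $m\ge3$, a *chain* if $x_{i-1}x_i$ and $x_{i+1}x_{i+2}$ are compatible for $1\le i\le m-2$.

**Lemma A.2.** *A chain with $m\le2J$ satisfies $x_m\ne x_0$.*

*Proof.* Take a counterexample with $m$ minimal. Compatible pairs share no point. So points whose indices differ by 2 or 3 are distinct, which gives $m\ge4$, and $x_i\ne x_{i+1}$ for $1\le i\le m-2$. Minimality then gives $x_i\ne x_0$ for $1\le i\le m-1$. For $i=1$, apply it to the chain $x_1,\dots,x_m$.

Apply the Euclidean inversion centered at $x_0$, setting $y_i=(x_i-x_0)/|x_i-x_0|^2$ for $1\le i\le m-1$. Then
$$|y_i-y_j|=\frac{|x_i-x_j|}{|x_i-x_0||x_j-x_0|},$$
so (2) is preserved. Put $\ell_i=|y_i-y_{i+1}|>0$ for $1\le i\le m-2$. Let $\theta=\pi/(2J)$ and $\lambda=2\cos\theta$, so that $\cosh\Delta_J=2\lambda^2-1$.

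For $2\le i\le m-3$, inequality (2) and the triangle inequality give
$$(\ell_{i-1}+\ell_i)(\ell_i+\ell_{i+1})+(\ell_{i-1}+\ell_i+\ell_{i+1})\ell_i>(2\lambda^2-1)\ell_{i-1}\ell_{i+1}.$$
This simplifies to
$$(\ell_{i-1}+\ell_i)(\ell_i+\ell_{i+1})>\lambda^2\ell_{i-1}\ell_{i+1}.$$
For $i=1$, divide (2) by $|x_1-x_0||x_2-x_0||x_3-x_0|$. This gives $|y_1-y_3|+\ell_1>(2\lambda^2-1)\ell_2$, and so $\ell_1+\ell_2>\lambda^2\ell_2$. Since $x_m=x_0$, the case $i=m-2$ likewise gives $\ell_{m-3}+\ell_{m-2}>\lambda^2\ell_{m-3}$.

Define $p_0=0$, $p_{m-2}=1$, and $p_i=\ell_{i+1}/(\ell_i+\ell_{i+1})$ for $1\le i\le m-3$. All the inequalities above take the form
$$(1-p_{i-1})\,p_i<\lambda^{-2},\qquad 1\le i\le m-2.$$
For $0\le i\le2J-2$, let
$$P_i=\frac{\sin i\theta}{\lambda\sin(i+1)\theta},\qquad\text{so that}\qquad 1-P_i=\frac{\sin(i+2)\theta}{\lambda\sin(i+1)\theta}\ge0.$$
Then $P_0=0$ and $(1-P_{i-1})P_i=\lambda^{-2}$. If $p_{i-1}\le P_{i-1}$, then $1-p_{i-1}\ge1-P_{i-1}>0$, and hence $p_i<P_i$. By induction, $1=p_{m-2}<P_{m-2}\le1$, a contradiction. ∎

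*Proof of Theorem 5.1.* The true edges span segments in different sets $C_j$, so they are pairwise compatible by Lemma A.1. They also cover all vertices. Hence no true edge can be the first true edge deleted, and all of them survive.

Suppose a false edge also survives. Then there are distinct surviving edges $v_0v_1$ and $v_1v_2$. Given distinct surviving edges $v_{i-1}v_i$ and $v_iv_{i+1}$, the vertex $v_{i+1}$ is not an endpoint of $v_{i-1}v_i$. Since the algorithm has stopped, some surviving edge $v_{i+1}v_{i+2}$ is compatible with $v_{i-1}v_i$. In particular $v_{i+2}\ne v_i$, so the construction continues indefinitely.

The graph has $2J$ vertices, so $v_r=v_s$ for some $0\le r<s\le2J$. The walk never backtracks, so $s-r\ge3$. Thus $v_r,\dots,v_s$ is a chain that contradicts Lemma A.2.

For the running time, first compute the $O(J^2)$ distances. For each edge $e$ and vertex $v$, keep a count of the remaining edges at $v$ that are compatible with $e$. Initialization takes $O(J^4)$ operations, and each of the at most $J^2$ deletions takes $O(J^2)$. ∎

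## B Proof of Theorem 5.2

By Theorem 5.1, the received points are grouped correctly. Since $\Delta_J\ge\Delta_2$, it suffices to apply the following lemma to each pair of classes.

**Lemma B.1.** *Let $C,C'$ be closed convex sets at distance at least $\Delta_2=\operatorname{arcosh}3$. Let $T\subset C$, $T'\subset C'$, $a$ and $b$ be as in Algorithm 2, and let $H$ be its output. Then $C'$ lies strictly on the side of $H$ containing $b$. For every $t\in T$, the shadow $G(t)$ lies strictly on the side containing $a$.*

*Proof.* We have $a\in C$. By (F1), $C'$ lies in a half-space at distance at least $\Delta_2$ from $a$. By (F2), its cap has angular radius at most $\arcsin(1/3)$, and the direction of $b$ is interior to this cap. The cap therefore lies in the open cap around the direction of $b$ with radius
$$2\arcsin(1/3)=\arccos(7/9)=\phi\bigl(\ln(2\sqrt2)\bigr).$$
This proves the first claim.

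Now fix $t\in T$, and put $r=d(o,t)$ and $D=d(t,b)\ge\Delta_2$. Since $d(o,b)\le r$ and $b\ne t$, we have $r>0$. The law of cosines gives
$$\cos\angle_t(o,b)\ge\frac{\cosh r\,(\cosh D-1)}{\sinh r\sinh D}>\tanh\frac D2\ge\frac1{\sqrt2}.$$
Thus $\angle_t(o,b)<45^\circ$. Let $z$ lie on $H$ or on the side containing $b$. We show that $\angle_t(b,z)<45^\circ$. This gives $\angle_t(o,z)<90^\circ$, and hence $z\notin G(t)$.

Use the upper half-space model, with $a=(0,1)$ and $b=(0,h)$, where $h\ge e^{\Delta_2}=3+2\sqrt2$. Then $H$ is the hemisphere $|x|=2\sqrt2$. By (F1), $t=(u,y)$ satisfies $|u|^2+y^2\le1$. We compare the directions from $t$ to $z$ and to $b$ with the upward vertical.

Suppose the ray from $t$ through $z$ leaves at an angle $\psi>0$ from the vertical. Its ideal endpoint is at distance $y\cot(\psi/2)$ from $u$. The ray crosses $H$ only once, so this endpoint has norm at least $2\sqrt2$. By Cauchy–Schwarz,
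$$2\sqrt2\le|u|+y\cot(\psi/2)\le1/\sin(\psi/2).$$
Therefore $\psi\le\arccos(3/4)<42^\circ$.

The geodesic from $t$ to $b$ is vertical if $u=0$. Otherwise it ascends along a circle centered at the boundary point $-\xi u/|u|$, where $\xi=(h^2-|u|^2-y^2)/(2|u|)$. Its angle $\psi'$ with the vertical at $t$ satisfies
$$\tan\psi'=\frac{y}{|u|+\xi}\le\frac{2|u|y}{h^2-1}<\frac1{32}.$$
Thus $\psi'<2^\circ$, and $\angle_t(b,z)<44^\circ$. ∎

## C Proof of Theorem 5.3(b)

It suffices to work in a plane $\mathbb H^2\subset\mathbb H^n$. In the Klein chart, take a regular $2J$-gon $v_0,\dots,v_{2J-1}$ centered at the origin, with circumradius $r<1$. Odd-numbered clients hold the odd vertices as singleton classes. Even-numbered clients hold the even vertices. In one instance, the global classes are the pairs $\{v_{2j},v_{2j+1}\}$. In the other, they are the pairs $\{v_{2j},v_{2j-1}\}$, with indices modulo $2J$. The clients can be given identical inputs in the two instances, and no classifier is exact for both.

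Let $\theta=\pi/(2J)$. The sides of the polygon lie on lines $x\cdot u=h$, where $|u|=1$ and $h=r\cos\theta$. Such a line has Lorentz unit normal $(h,u)/\sqrt{1-h^2}$. For two classes of the same instance, the vectors $u$ make an angle $\psi\in[4\theta,\pi]$. The negative of the Lorentz product of their normals is
$$\frac{h^2-\cos\psi}{1-h^2}\ \ge\ \frac{h^2-\cos4\theta}{1-h^2}\ \xrightarrow[r\to1]{}\ 8\cos^2\theta-1=\cosh\Delta_J.$$
When this quantity exceeds 1, it is the hyperbolic cosine of the distance between the two lines. Both gaps therefore exceed $\Delta$ when $r$ is close to 1. ∎

## D Proof of Theorem 5.4

Put $\tau=\tanh(\Delta/2)\ge\Delta/3$ and $\rho_0=\ln(2/\tau)$. Note that $\rho_0>\Delta/2$.

Let $K,K'$ be compact convex sets at distance at least $\Delta$. Their *cut* $(c,M)$ consists of the point $c$ on the shortest segment between them at distance $\Delta/2$ from $K$, and the hyperplane $M$ orthogonal to that segment at $c$. By (F1), in the Klein chart at $c$ we may take $K\subset\{x_1\ge\tau\}$ and $K'\subset\{x_1\le-\tau\}$. If $w$ is the Lorentz unit normal of $M$, this gives
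$$|\langle w,x\rangle|\ge\tau\,|\langle c,x\rangle|\qquad\text{for all }x\in K\cup K'.\tag{3}$$

**Lemma D.1.** *(a) Every segment from $K$ to $K'$ meets $B(c,\rho_0)$.*

*(b) In the Klein chart at any point $q$, both sets are at Euclidean distance at least $\tau e^{-2d(q,c)}$ from the affine hyperplane representing $M$.*

*(c) If both sets meet $B(q,\rho)$, then $d(q,c)\le\rho+\rho_0$. Their Euclidean distance in the Klein chart at $q$ is then at least $\tau^3e^{-2\rho}/2$.*

*Proof.* (a) In the chart at $c$, the components of both endpoints orthogonal to the first axis have norm at most $\sqrt{1-\tau^2}$. The segment therefore crosses $M$ at a point of norm at most $\sqrt{1-\tau^2}$. That point is within $\operatorname{arcosh}(1/\tau)\le\rho_0$ of $c$.

(b) Represent a point of the chart by $(1,x)$, where $|x|<1$. Then $|\langle c,(1,x)\rangle|\ge e^{-d(q,c)}$. The spatial part of $w$ has norm $\cosh d(q,M)\le e^{d(q,c)}$. Now use (3), which is homogeneous.

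(c) The ball contains a segment from $K$ to $K'$. Apply (a) and then (b). ∎

**The protocol.** For each pair $A,A'$ of its local classes, a client finds the shortest segment $[a,a']$ between their hulls. It adds $a$ to its summary of $A$, together with a subset of $A$ that is a Euclidean $\tau^3/5$-net of $A$ in the Klein chart at $a$. It does the same for $A'$ and $a'$. By a volume bound, each net needs at most $(1+10/\tau^3)^n$ points.

The server calls an alignment *admissible* if the hulls of the merged summaries are at pairwise distance at least $\Delta$. For each admissible alignment, it outputs the classifier given by one cut for each pair of hulls.

**Exactness.** The true alignment is admissible. Consider local classes $A,A'$ of one client, their merged hulls $K\ni a$ and $K'\ni a'$, and the cut $(c,M)$ used for this pair. Suppose some $z\in A$ is not strictly on the side of $K$.

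The closed opposite half-space then contains both $z$ and $a'$, while $\angle_a(z,a')\ge\pi/2$ by (F1). By (F2), $\phi(d(a,M))\ge\pi/4$, so $\sinh d(a,M)\le1$. Since $\sinh d(a,M)=|\langle w,a\rangle|$, inequality (3) gives $\cosh d(a,c)\le1/\tau$. Hence $d(a,c)\le\rho_0$.

By Lemma D.1(b), in the chart at $a$, every net point is at distance at least $\tau^3/4$ from $M$, on the side of $K$. But $z$ is within $\tau^3/5$ of a net point, a contradiction.

**Length of the list.** Fix one admissible alignment, with hulls $K_1,\dots,K_J$. Let $Q$ be the set of centers of the cuts of all ordered pairs of these hulls, so $|Q|\le J^2$.

Let $K'_1,\dots,K'_J$ be the hulls of any admissible alignment. Form a bipartite multigraph on the two families of hulls. Each local class contributes one edge, joining the hulls to which the two alignments assign it. This graph is $L$-regular, and adjacent hulls intersect.

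Define $\rho_1,\rho_2,\dots$ by $e^{\rho_{s+1}}=32Je^{2\rho_s}/\tau^3$, and put $\rho^*=\rho_{2J}+\rho_0$. Then $e^{\rho^*}\le(2/\Delta)^{O_J(1)}$.

**Lemma D.2.** *If $K'_k$ and $K'_l$, with $k\neq l$, have a common neighbor $K_j$, then the center $c$ of their cut is within $\rho^*$ of $Q$.*

*Proof.* Delete $K_j$ from the graph. Suppose the component of $K'_k$ has $n_1$ unprimed and $n_2$ primed vertices. It was joined to $K_j$ by $L(n_2-n_1)>0$ edges, and hence by all $L$ edges at $K_j$. So there is a simple path $K'_k=Y_0,Y_1,\dots,Y_r=K'_l$ that avoids $K_j$, with $r<2J$.

The hull $Y_0$ meets $B(c,\rho_0)$ by the definition of a cut. So does $K_j$, by Lemma D.1(a). By the pigeonhole principle, there is an $s\le2J$ such that no distance $d(c,Y_u)$ lies in $(\rho_s,\rho_{s+1}]$. Call $Y_u$ *near* if $d(c,Y_u)\le\rho_s$, and *far* otherwise.

Work in the Klein chart at $c$, and put $\gamma=\tau^3e^{-2\rho_s}/4$. The midpoint of any two points of a far hull has norm at least $\tanh\rho_{s+1}$. By the parallelogram law, a far hull therefore has Euclidean diameter at most $2/\cosh\rho_{s+1}\le\gamma/(2J)$.

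Let $u\ge1$ be the first index such that $Y_u$ is near or $u=r$. Consecutive hulls intersect, so $Y_u$ is within Euclidean distance $\gamma$ of $Y_0$. This rules out $u=r$, because $Y_0$ and $Y_r$ are at least $2\tau>\gamma$ apart. Thus $Y_u$ is near. It is not primed, since Lemma D.1(c) would then put it at least $2\gamma$ from $Y_0$.

Hence $Y_u=K_m$ for some $m\ne j$. Both $K_j$ and $K_m$ meet $B(c,\rho_s)$. By Lemma D.1(c), the center of their cut is within $\rho^*$ of $c$. ∎

Put $\mu=\tau e^{-2\rho^*}$. In the Klein chart at each $q\in Q$, take the affine half-spaces $u\cdot x\ge v$, with $(u,v)$ in a $\mu/3$-net of $S^{n-1}\times[-1,1]$. This gives a family $\mathcal F$ of $(2/\Delta)^{O_J(n)}$ half-spaces that does not depend on the primed alignment. By Lemmas D.2 and D.1(b), any two primed hulls with a common neighbor are strictly separated by a member of $\mathcal F$.

Record the adjacency matrix of the graph, without multiplicities, and one such half-space for each such pair. This record determines the primed alignment. Indeed, a summary assigned to $K_j$ goes to one of the neighbors of $K_j$, and the recorded half-spaces distinguish any two of them. There are at most $(2|\mathcal F|)^{J^2}=(2/\Delta)^{O_J(n)}$ records.

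**The Euclidean plane.** Take a regular $2L$-gon with side length $\Delta$, for any $\Delta>0$. Give each client a different antipodal pair of vertices as its two classes. Each of the $L$ lines through the midpoints of two opposite sides defines an alignment with gap $\Delta$. No classifier is exact for two of them. ∎

## E Proof of Theorem 5.5

**Lemma E.1.** *There is a set $\Gamma$ of the stated size such that every $t\in B(o,R)$ has a point $g\in\Gamma$ with $d(t,g)\le\epsilon$ and $G(t)\subset G(g)$.*

*Proof.* We use a polar grid, as do Prakash et al. (2024), but always round toward the origin. Let $\eta=\epsilon/3$. For integers $1\le r\le R/\eta$, put $\omega_r=\phi(r\eta)-\phi((r+1)\eta)$. Since $\phi'(h)=-1/\cosh h$,
$$\eta/\cosh(R+\eta)\le\omega_r\le\eta/\cosh(r\eta).$$
Let $\Gamma$ consist of $o$ and, for each $r$, the points at distance $r\eta$ from $o$ whose directions form an angular $\omega_r$-net. Such a net needs at most $(1+\pi/\omega_r)^n$ points, which gives the size bound.

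Let $h=d(o,t)$. If $h<2\eta$, take $g=o$. Otherwise let $r=\lfloor h/\eta\rfloor-1$, and choose $g$ at radius $r\eta$ with direction within $\omega_r$ of that of $t$. Then $d(t,g)\le2\eta+\omega_r\sinh(r\eta)\le\epsilon$. Also $\omega_r+\phi(h)\le\phi(r\eta)$, so $G(t)\subset G(g)$ by (F2). ∎

*Proof of (a).* Each client rounds its anchors by Lemma E.1. The closed $\epsilon$-neighborhoods of the global hulls are convex, are at least $\Delta_J$ apart, and contain the rounded anchors. Each local class lies in the shadow of its rounded anchor. Theorems 5.1 and 5.2 now apply. ∎

*Proof of (b).* Fix a local class $X$. The *depth* of a point is the least number of points of $X$ in a closed half-space containing it. For $g\in\Gamma$, let $D(g)$ be the largest depth of a point in $B(g,\epsilon)$, and put
$$S(g)=\min\bigl\{D(g)-k,\ \ nk-|X\setminus G(g)|\bigr\}.$$
Adding or removing one point changes $S(g)$ by at most 1. Independently for each class, the client samples $g$ with probability proportional to $e^{\alpha S(g)/2}$.

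This is the exponential mechanism, so it is $\alpha$-differentially private (McSherry and Talwar, 2007). Its standard guarantee is that $S(g)\ge\max S-\frac2\alpha\ln(|\Gamma|/\beta')$ with probability at least $1-\beta'$. We take $\beta'=\beta/(LJ)$.

We first show that $\max S\ge0$. Consider the sets $\operatorname{conv}Y$, where $Y\subset X$ omits at most $k-1$ points. Any $n+1$ of them share a point, because $|X|\ge(n+1)k$. By Helly's theorem in the Klein chart, their intersection $K$ is nonempty. Every point of $K$ has depth at least $k$, since a closed half-space with fewer than $k$ points of $X$ misses one of these hulls.

Let $t$ be the point of $K$ nearest to $o$, so that $K\subset G(t)$. We claim that $|X\setminus G(t)|\le n(k-1)$. This is clear if $t=o$. Otherwise, apply Helly's theorem to the sets $\operatorname{conv}Y$ together with the convex complement of $G(t)$. It gives at most $n$ sets $Y$ whose common points all lie in $G(t)$, which proves the claim. Rounding $t$ by Lemma E.1 gives a point of $\Gamma$ with nonnegative score.

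Put $s=k-\kappa-1$. With probability at least $1-\beta$, every sampled point $g$ satisfies $S(g)\ge-s$. That is,
$$D(g)\ge\kappa+1\qquad\text{and}\qquad|X\setminus G(g)|\le nk+s.$$
Let $X=X_{ij}$. A point outside $C_j$ lies in a closed half-space disjoint from $C_j$, so its depth is at most $\kappa$. Hence $g$ is within $\epsilon$ of $C_j$.

Apply Theorems 5.1 and 5.2 to the closed $\epsilon$-neighborhoods of the $C_j$. The alignment is correct, and at most $\kappa+nk+s<(n+1)k$ points of $X_{ij}$ are misclassified. ∎

## F Proof of Theorem 5.6

Suppose two different alignments both have gap at least $\Delta$. They differ on some pair of clients. Choose one point from each local class of these two clients. The two alignments give different perfect matchings of these points, and their symmetric difference contains an alternating cycle. We obtain a closed geodesic polygon with sides $e_1,\dots,e_m$, where $4\le m\le2J$, such that
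$$d(e_{i-1},e_{i+1})\ge\Delta\qquad\text{for all }i\text{ modulo }m.\tag{4}$$

*Proof of (a).* Fix $\delta'>\delta$ and any point $q$. Let $e_i$ be a side farthest from $q$, let $\rho=d(q,e_i)$, and let $y$ be the point of $e_i$ nearest to $q$. We claim that
$$d(q,w)\ge\rho+d(y,w)-4\delta'\qquad\text{for all }w\in e_i.\tag{5}$$
If $\rho\le\delta'$, this follows from the triangle inequality. Otherwise, the point of $[q,y]$ at distance $\delta'$ from $y$ is at distance at least $\delta'$ from $e_i$. By slimness, it is within $\delta$ of $[q,w]$. Thus $[q,w]$ passes within $2\delta'$ of $y$, which gives (5).

Let $b$ be the vertex between $e_{i-1}$ and $e_i$. By the choice of $e_i$, there is a point $p\in e_{i-1}\cap B(q,\rho)$. If $d(y,b)<5\delta'$, then $d(y,e_{i-1})<5\delta'$. Otherwise, take $w\in[y,b]$ with $d(y,w)=5\delta'$. By (5), $w$ is at distance at least $\delta'$ from the convex ball $B(q,\rho)$, which contains $[p,y]$. By slimness, $w$ is within $\delta$ of $[p,b]\subset e_{i-1}$.

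In both cases $d(y,e_{i-1})\le6\delta'$, and the same bound holds for $e_{i+1}$. Letting $\delta'\downarrow\delta$, we see that (4) forces $\Delta\le12\delta$. ∎

*Proof of (b).* Suppose $w\in[y,z]$ is at distance greater than $\Delta$ from both $[x,y]$ and $[x,z]$. The distance to $[x,y]$ is a convex function along $[y,z]$ that vanishes at $y$. Hence $d([w,z],[x,y])>\Delta$. Likewise $d([w,y],[x,z])>\Delta$. Give one client the classes $\{x\},\{w\}$ and another the classes $\{y\},\{z\}$. Both alignments have gap greater than $\Delta$. ∎

*Proof of (c).* We use the majorization theorem of Reshetnyak (1968). For every closed geodesic polygon in a complete CAT($-1$) space, it provides a convex, possibly degenerate, polygonal region in $\mathbb H^2$ with the same side lengths. It also provides a 1-Lipschitz map of this region into the space that takes each side isometrically onto the corresponding side.

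If (4) held with $\Delta=\Delta_J$, it would therefore also hold for a closed polygon in $\mathbb H^2$. By Lemma A.1, the vertices of that polygon would form a chain with $x_m=x_0$ and $m\le2J$. This contradicts Lemma A.2. ∎
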